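# Homogeneous Network Caching with a Fixed Number of Spare Slots is Doubly Exponential in the Number of Users, Unless NP Has Randomized Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pintér and Stangl showed that homogeneous network caching (HomNC) is fixed-parameter tractable in the number of caches. Their algorithm is doubly exponential in the number $U$ of users. We ask how far this can be improved when every cache may hold $d$ extra contents and a fraction $\varepsilon$ of the optimum may be lost. Assume that, for some $\delta>0$, 3-SAT has no randomized $O(2^{n^\delta})$-time algorithm. Fix $d\ge4$ and $\varepsilon=\varepsilon_0/d$, where $\varepsilon_0$ is a small absolute constant. We prove that the best exponent $\gamma$ in a randomized running time $2^{O(2^{\gamma U})}|I|^{O(1)}$ satisfies
$$\Omega\Big(\frac{\log d}{d^2\log\log d}\Big)\le\gamma\le O\Big(\frac{\log d}{d^2}\Big).$$
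The same holds for the vertex-cover number, and the lower bound extends to $\varepsilon=0$. To reach the full optimum in single-exponential time, $O(\sqrt{U\log U})$ spare slots suffice, while $\Omega(\sqrt{U/\log\log U})$ are necessary under the same assumption.

## 1. Introduction

In network caching, each user can reach some of the caches, and one wants to fill the caches so that as much demand as possible is met. The problem is NP-hard even in its homogeneous form, HomNC, where all contents have unit size [15]. Ganian, Mc Inerney and Tsigkari [9] began its parameterized study. Their open cases included the number $C$ of caches, the number $U$ of users, $U+K$ where $K$ is the largest capacity, and the vertex-cover number $\operatorname{vc}(G)$ of the network.

Pintér and Stangl [14] settled these cases with an $n$-fold integer program that can be solved in time $C^{O(C^2)}|I|^{O(1)}$. They handle $U$, $U+K$ and $\operatorname{vc}(G)$ by merging caches with equal neighborhoods. Exponentially many caches can remain, so these three running times are doubly exponential.

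One might suspect that this cost comes from insisting on exact capacities and an exact optimum. We therefore relax both. A *$(d,\varepsilon)$-solution* exceeds each capacity by at most $d$ and has value at least $(1-\varepsilon)\mathrm{OPT}$, where $\mathrm{OPT}$ refers to the original capacities. For $d\ge 4$ put
$$g(d)=\frac{\log d}{d^2\log\log d}.$$

**Theorem 1 (Main theorem).** *There are absolute constants $a_0,\varepsilon_0>0$ with the following property. Given an integer $d\ge4$ and a 3-CNF formula $\varphi$, one can construct in time $2^{O(d^4)}|\varphi|^{O(1)}$ a HomNC instance with requests of equal weight and*
$$U+K\le a_0\Big(d^2+\frac{\log|\varphi|}{g(d)}\Big).$$
*If $\varphi$ is satisfiable, all requests can be served within the capacities. Otherwise, even with $d$ spare slots per cache, more than an $\varepsilon_0/d$ fraction of the requests remains unserved.*

The proof combines a discrepancy construction, which makes the spare slots useless, with a Ruzsa–Szemerédi-type set system, which lets few users address many caches. The following algorithms nearly match it.

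**Theorem 2.** *There is an absolute constant $a$ such that, for $p=\operatorname{vc}(G)\ge1$ and every integer $d\ge2$, randomized algorithms compute*

*(a) a $(d,a/d)$-solution in time $2^{O(p)}|I|^{O(1)}$;*

*(b) a $(d,0)$-solution in time $2^{O(p)}|I|^{O(1)}$, provided $d\ge a\sqrt{p\log(2p)}$;*

*(c) a $(d,\varepsilon)$-solution, for any $0<\varepsilon<1$, in time $2^{(2p/\varepsilon)^{O(1)}2^{\gamma p}}|I|^{O(1)}$, where*
$$\gamma=O\Big(\frac{\log d}{d^2}\log\Big(2+\frac1{\varepsilon d}\Big)\Big).$$

We explain what has to be added to known techniques. Naming objects by subsets of a logarithmic universe is a familiar source of doubly exponential lower bounds [8]. However, if every content needs only boundedly many caches, Beck–Fiala rounding [3] of the relaxation of the program in [14] defeats the reduction with boundedly many spare slots. To resist rounding, we follow Charikar, Newman and Nikolov [6] in composing a gap problem with a sign matrix. Ordinary codes would then give $O(d^2\log|\varphi|)$ users. We save a further factor $\log d/\log\log d$ with a multilayer version of the induced-matching construction of Fischer et al. [7].

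On the algorithmic side, part (a) also follows from independent rounding, and bounds like (b) can be derived from general results on sparse discrepancy [2]. We include them to locate the thresholds. The new algorithmic statement is (c). It rests on replacing caches by pools in such a way that only few pools are hard to round.

To state the consequences, we use the following assumption, which is much weaker than the randomized Exponential Time Hypothesis.

$(\ast)$ *For some $\delta>0$, 3-SAT has no randomized algorithm running in time $O(2^{|\varphi|^\delta})$.*

**Corollary 3.** *Assume $(\ast)$.*

*(i) Let $k$ be one of the parameters $U$, $U+K$, $\operatorname{vc}(G)$. For fixed $d\ge4$, let $\gamma_d$ be the infimum of all $\gamma>0$ such that $(d,\varepsilon_0/d)$-solutions can be computed in randomized time $2^{O(2^{\gamma k})}|I|^{O(1)}$. Then, with constants independent of $d$,*
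$$\Omega\Big(\frac{\log d}{d^2\log\log d}\Big)\le\gamma_d\le O\Big(\frac{\log d}{d^2}\Big).$$

*(ii) For some constant $a'>0$, no randomized $2^{O(U)}|I|^{O(1)}$-time algorithm computes $(d,0)$-solutions with $d\le a'\sqrt{U/\log\log U}$.*

An optimal allocation is a $(4,\varepsilon_0/4)$-solution. So under $(\ast)$ none of the three doubly exponential bounds of [14] can be improved to $2^{2^{o(k)}}|I|^{O(1)}$.

Section 2 gives the model and the external tools. Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 derives Corollary 3. Section 6 lists what remains open.

## 2. Definitions

An instance $I$ has a bipartite graph $G$ on caches $\mathcal C$ and users $\mathcal U$, a catalog $\mathcal S$, capacities $\kappa(c)\in\mathbb Z_{\ge0}$, and demands $\alpha_{u,s}\in\mathbb Q_{\ge0}$. In [9, 14], $\alpha_{u,s}$ is a user weight times a request probability. Normalizing rows shows that every nonnegative matrix arises in this way. When all demands are $0$ or $1$, a *request* is a pair $(u,s)$ with $\alpha_{u,s}=1$.

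A *$d$-allocation* $A$ gives each cache a set $A(c)\subseteq\mathcal S$ of size at most $\kappa(c)+d$. The *pattern* of a content $s$ is the set of caches that store it. Its *contribution* is the sum of $\alpha_{u,s}$ over the users adjacent to its pattern. The value $\operatorname{val}(A)$ is the sum of the contributions, and $\mathrm{OPT}$ is the largest value of a $0$-allocation.

We write $N(v)$ and $N[v]$ for open and closed neighborhoods, and $\log$ for the binary logarithm. Randomized algorithms must succeed with probability at least $2/3$.

We use three external results. An instance of three-dimensional matching has three disjoint classes of $n$ elements each, and a set $\mathcal T$ of triples with one element from each class.

**Theorem 4 (Petrank [13]).** *There are constants $B\ge2$ and $0<\nu_0\le1/2$ for which the following is NP-hard. Given an instance in which every element lies in at least one and at most $B$ triples, distinguish the case that there are $n$ disjoint triples from the case that there are at most $(1-\nu_0)n$.*

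**Theorem 5 (Gram–Schmidt walk [1]).** *Given vectors $v_i$ of Euclidean norm at most $1$, a randomized polynomial-time algorithm finds signs $\sigma_i$ such that, for every unit vector $w$ and every $x>0$,*
$$\Pr\Big[\big|\big\langle w,\textstyle\sum_i\sigma_iv_i\big\rangle\big|\ge x\Big]\le2e^{-x^2/80}.$$

Finally, there is a constant $D$ such that graphs of every order exist with maximum degree at most $D$ in which each set $Z$ of at most half the vertices has at least $|Z|$ outgoing edges. This follows from [4], with complete graphs for small orders. We call these graphs *expanders*.

## 3. The main theorem: hardness with spare slots

We begin with the set system from which the users will be drawn.

**Lemma 6.** *Fix $0<\eta<1$. Given integers $N\ge2$ and $h\ge4$, one can construct in time $(Nh)^{O(1)}$ a set $\Omega$ of size*
$$O\Big(h+\frac{h\log\log h}{\log h}\log N\Big)$$
*and subsets $\Omega_{v,f}$ for $v\in[N]$, $f\in[h]$, all of the same size $\ell\ge1$, with two properties. For fixed $v$ the sets $\Omega_{v,f}$ are pairwise disjoint. Writing $\Omega_v$ for their union,*
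$$|\Omega_{v',f}\cap\Omega_v|\le\eta\ell\qquad\text{for all }v'\ne v\text{ and all }f.\tag{1}$$

*Proof.* Let $k=\lceil2/\eta\rceil$. We may assume that $h$ exceeds any given constant, since surplus sets can be discarded. Let $r$ be the largest even integer with $(2kr)^r\le h$, and put $Q=2kr$. Then $r=\Theta(\log h/\log\log h)$. Greedily choose $\Xi\subseteq\{\pm1\}^r$ with pairwise Hamming distances at least $r/4$. The usual volume bound gives $|\Xi|\ge2^{r/6}\ge4^k$.

Consider the point set $[k]\times\mathbb Z_Q^r$, and let $J=\{0,\dots,r/2-1\}\subseteq\mathbb Z_Q$. For $\xi\in\Xi$, a *$\xi$-line* is a set
$$\{(i,x+i\xi):i\in[k]\}\qquad\text{with }\langle\xi,x\rangle\in J.$$
The $\xi$-lines are pairwise disjoint, and there are $Q^r/(4k)$ of them.

We claim that for $\xi'\ne\xi$, a $\xi'$-line has at most one point in the union of the $\xi$-lines. The point $(i,x+i\xi')$ lies on a $\xi$-line exactly when
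$$\langle\xi,x\rangle-i\langle\xi,\xi-\xi'\rangle\in J.$$
The integer $\langle\xi,\xi-\xi'\rangle$ is twice the Hamming distance, so it lies in $[r/2,2r]$. For two different values of $i$, the expressions therefore differ by an integer of absolute value between $r/2$ and $Q-2r$. They cannot both lie in $J$ modulo $Q$, which proves the claim.

Let $\Omega^0$ consist of $\lceil4kh/Q^r\rceil$ disjoint copies of the point set. Then $|\Omega^0|\le5k^2h$, and for each $\xi$ we can select $h$ disjoint $\xi$-lines $L_{\xi,1},\dots,L_{\xi,h}$ in $\Omega^0$.

Put $q=\lceil2k\log N/\log|\Xi|\rceil$. At most $2^q|\Xi|^{q-q/k}$ words of $\Xi^q$ agree with a given word in more than $q/k$ positions. Hence greedy selection yields at least $(|\Xi|^{1/k}/2)^q\ge|\Xi|^{q/(2k)}\ge N$ words, any two of which agree in at most $q/k$ positions. The search takes polynomial time because $|\Xi|^q\le|\Xi|N^{2k}$. Take $N$ such words $w_1,\dots,w_N$ and define
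$$\Omega=[q]\times\Omega^0,\qquad\Omega_{v,f}=\bigcup_{j\in[q]}\{j\}\times L_{w_v(j),f}.$$
Thus $\ell=kq$, and $\Omega$ has the stated size. A position where $w_v$ and $w_{v'}$ agree contributes at most $k$ points to the intersection in (1). Any other position contributes at most one. The total is at most $2q\le\eta\ell$. ∎

The next lemma is a standard fact about random sign matrices.

**Lemma 7.** *For every $t\ge1$ there are $m=\Theta(t)$ and $H\in\{\pm1\}^{m\times t}$ such that $\|Hy\|_1\ge m\|y\|_2/16$ for all $y\in\{-B,\dots,B\}^t$.*

*Proof.* Fix $y\ne0$. Its inner product with a uniformly random sign vector has second moment $\|y\|_2^2$ and fourth moment at most $3\|y\|_2^4$. By the Paley–Zygmund inequality, its absolute value is at least $\|y\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, at least $m/8$ of $m$ independent rows have this property, except with probability $e^{-m/128}$. Take $m=\lceil256\,t\ln(2B+1)\rceil$ and apply a union bound over $y$. ∎

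We now describe the reduction. Transform $\varphi$ into an instance $\mathcal T$ as in Theorem 4, and write $\deg e$ for the number of triples containing an element $e$. Set
$$\nu=\frac{\nu_0}{B+1},\quad\eta=\frac1{32B(D+1)},\quad a_1=12B(D+2)^2,\quad a_2=\Big\lceil\frac{32a_1}{\nu}\Big\rceil,\quad t=a_2^2d^2.$$
Take $m$ and $H$ from Lemma 7, and take an expander on the set $[3]\times[m]$ of *positions*. Exhaustive search finds both in time $2^{O(d^4)}$. Write $\pi\simeq\pi'$ if two positions are equal or adjacent.

**Caches.** For every element $e$, every $i\in[m]$ and every $\tau\in\{\pm1\}$, create a cache $(e,i,\tau)$ of capacity
$$\kappa(e,i,\tau)=|\{j:H_{ij}=\tau\}|+(\deg e-1)\,|\{j:H_{ij}=-\tau\}|.$$
For a triple $T=(e_1,e_2,e_3)$ and a position $\pi=(r,i)$, let $c_T(\pi,\tau)=(e_r,i,\tau)$.

**Users.** Let $F$ be the set of tuples $(\pi,\tau,\pi',\tau')$ with $\pi\simeq\pi'$ and $\tau,\tau'\in\{\pm1\}$. Apply Lemma 6 with the indices $v$ ranging over $\mathcal T$ and $f$ over $F$. The users are the points of $\Omega$. For every $T$ and every $f=(\pi,\tau,\pi',\tau')$, join all users of $\Omega_{T,f}$ to both $c_T(\pi,\tau)$ and $c_T(\pi',\tau')$. In this way each cache is joined to at most $4B(D+1)$ sets.

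**Contents.** The catalog is $\mathcal T\times[t]$. For $s=(T,j)$, a sign $\sigma$ and a position $\pi=(r,i)$, put
$$c_s^\sigma(\pi)=c_T(\pi,\sigma H_{ij}),\qquad P_s^\sigma=\{c_s^\sigma(\pi):\pi\in[3]\times[m]\}.$$
For each ordered pair $\pi=(r,i)\simeq\pi'=(r',i')$, the *group* $(\pi,\pi')$ of $s$ is the set $\Omega_{T,f}$ with $f=(\pi,H_{ij},\pi',-H_{i'j})$. Set $\alpha_{u,s}=1$ if $u$ belongs to a group of $s$, and $\alpha_{u,s}=0$ otherwise.

The groups of $s$ are disjoint, and group $(\pi,\pi')$ is joined to $c_s^+(\pi)$ and to $c_s^-(\pi')$. So each of the patterns $P_s^+$ and $P_s^-$ serves all requests for $s$. The next lemma shows that every economical pattern nearly contains one of these two.

**Lemma 8.** *Suppose a pattern $P$ leaves $\lambda\ell$ requests for $s$ unserved. Then for some sign $\sigma$,*
$$|P_s^\sigma\setminus P|\le(D+1)\,(4\lambda+|P|-3m).$$

*Proof.* Let $s=(T,j)$. Call a cache *local* if it lies in $P_s^+\cup P_s^-$, that is, if its element belongs to $T$. Let $x$ be the number of nonlocal caches in $P$. Call a group $(\pi,\pi')$ of $s$ *open* if $P$ contains neither $c_s^+(\pi)$ nor $c_s^-(\pi')$, and let $\mu$ be the number of open groups.

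The sets $\Omega_{T,f}$ are disjoint. Hence a user of an open group can be served only through an edge created for a triple $T'\ne T$. If this edge leads to a local cache, then $T'$ meets $T$. There are at most $3B$ such triples, so by (1) local caches serve at most $3B\eta\ell\le\ell/2$ users of each open group. Again by (1), a nonlocal cache serves at most $4B(D+1)\eta\ell=\ell/8$ users of $\Omega_T$. Therefore
$$\lambda\ge\mu/2-x/8.$$

Partition the positions $\pi$ into $Z_+,Z_-,Z_2,Z_0$ according to whether $P$ contains only $c_s^+(\pi)$, only $c_s^-(\pi)$, both, or neither. Let $e_\pm$ be the number of expander edges between $Z_+$ and $Z_-$. The group $(\pi,\pi)$ is open for $\pi\in Z_0$. The group $(\pi,\pi')$ is open for adjacent $\pi\in Z_-$ and $\pi'\in Z_+$. Thus $\mu\ge|Z_0|+e_\pm$. Since $|P|-3m=x+|Z_2|-|Z_0|$, we obtain
$$4\lambda+|P|-3m\ge|Z_0|+|Z_2|+e_\pm.$$

By symmetry assume $|Z_-|\le|Z_+|$. Expansion gives $|Z_-|\le e_\pm+D(|Z_0|+|Z_2|)$. As $|P_s^+\setminus P|=|Z_-|+|Z_0|$, the lemma follows. ∎

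*Proof of Theorem 1.* We have $K\le Bt=O(d^2)$, $|F|=\Theta(d^2)$ and $|\mathcal T|\le|\varphi|^{O(1)}$. Lemma 6 gives the bounds on $U+K$ and on the construction time.

Consider any signs $(\sigma_s)_{s\in\mathcal S}$, and let $A'$ store each $s$ in $P_s^{\sigma_s}$, regardless of capacities. For $j\in[t]$ let $\mathcal M_j=\{T:\sigma_{(T,j)}=+1\}$. Define $y_e\in\mathbb Z^t$ by
$$y_e(j)=|\{T\in\mathcal M_j:e\in T\}|-1.$$
Among the contents $(T,j)$ with a given $j$, the cache $(e,i,\tau)$ receives $1+y_e(j)$ if $H_{ij}=\tau$, and $\deg e-1-y_e(j)$ otherwise. Hence
$$|A'(e,i,\tau)|-\kappa(e,i,\tau)=\tau\,(Hy_e)_i.\tag{2}$$

If $\varphi$ is satisfiable, choose the signs so that every $\mathcal M_j$ is a perfect matching. All $y_e$ vanish, so $A'$ is a $0$-allocation, and it serves every request.

Now suppose $\varphi$ is unsatisfiable. Let $x_j$ be the number of elements $e$ with $y_e(j)\ne0$. Deleting from $\mathcal M_j$ the at most $Bx_j$ triples that contain such elements leaves at least $n-(B+1)x_j$ triples, and these are disjoint. So $x_j\ge\nu n$. An integer vector $y\in\mathbb Z^t$ satisfies $\|y\|_2\ge|\operatorname{supp}y|/\sqrt t$. By (2) and Lemma 7, every choice of signs therefore has total overload
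$$\sum_c\max\{0,|A'(c)|-\kappa(c)\}=\sum_e\|Hy_e\|_1\ge\frac{m}{16\sqrt t}\cdot t\nu n\ge2a_1dmn.\tag{3}$$

Let $A$ be a $d$-allocation that leaves a fraction $\varepsilon$ of the requests unserved. Let $P_s$ be its patterns, and let $\lambda_s\ell$ be the number of unserved requests for $s$. There are $6mn$ caches, and their total capacity is $mt\sum_e\deg e=3m|\mathcal S|$. There are at most $Btn$ contents, each with at most $3m(D+1)$ groups. Thus
$$\sum_s(|P_s|-3m)\le6dmn,\qquad\sum_s\lambda_s\le3B(D+1)\,\varepsilon tmn.$$
Choose the signs $\sigma_s$ by Lemma 8. The total overload of the resulting $A'$ is at most
$$6dmn+\sum_s|P_s^{\sigma_s}\setminus P_s|\le a_1(d+\varepsilon t)\,mn.$$
Comparison with (3) gives $\varepsilon\ge d/t=1/(a_2^2d)$. The theorem holds with $\varepsilon_0=1/(2a_2^2)$. ∎

## 4. Nearly matching algorithms

Compute a minimum vertex cover $X$ of the bipartite graph $G$, so that $|X|=p$. For $R\subseteq X$, let $\mathcal U(R)$ be the set of users that belong to $R$ or are adjacent to a cache in $R$. Since $X$ is a vertex cover, $\mathcal U(N[c]\cap X)=N(c)$ for every cache $c$. We say that $c$ *can host* $R$ if $R\subseteq N[c]$. In that case $\mathcal U(R)\subseteq N(c)$.

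Form an acyclic digraph on the subsets of $X$. For each $Y\subseteq X$ and each cache $c$ such that $R=(N[c]\cap X)\setminus Y$ is nonempty, add an arc from $Y$ to $Y\cup R$. We call $R$ the *share* and $c$ the *host* of this arc.

A *plan* for a content $s$ is a directed path starting at $\emptyset$. The *value* of the share on an arc from $Y$ to $Y\cup R$ is the sum of $\alpha_{u,s}$ over $u\in\mathcal U(R)\setminus\mathcal U(Y)$. The value of the plan is the sum over its shares. The shares of a plan are disjoint, and so are the user sets that define their values. This gives the following property.

(P) *Select some shares of a plan for $s$, and for each of them store $s$ in any cache that can host it. Then $s$ contributes at least the total value of the selected shares.*

A *fractional solution* gives each content a probability distribution over plans, such that the expected total number of shares with host $c$ is at most $\kappa(c)$. Its value is the expected total value of the plans.

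**Lemma 9.** *Given $\theta\in\mathbb Q_{\ge0}\cup\{\infty\}$, one can compute in time $2^{O(p)}$ times a polynomial a fractional solution whose plans have value at most $\theta$. Its value is at least that of every $0$-allocation in which all contributions are at most $\theta$.*

*Proof.* For each content, send one unit of flow from $\emptyset$. Flow may stop at $Y$ with profit $\sum_{u\in\mathcal U(Y)}\alpha_{u,s}$, provided this profit is at most $\theta$. Bound the total flow on arcs with host $c$ by $\kappa(c)$. Solve this linear program and decompose the flows into paths.

Any pattern yields a plan whose value is its contribution: list its caches, and skip those that add no new vertex of $X$. So every allocation as in the statement gives a feasible flow of the same value. ∎

A plan contains few large shares, and there are few possible small shares. The next lemma turns this observation into a new system of constraints. It uses the acyclic-support argument familiar from scheduling [11].

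A *pooled plan* is obtained from a plan by forgetting the hosts and sending each share to one of a collection of *pools*. The shares that it sends to the same pool form one *item*, whose value is the sum of their values. Given a distribution over pooled plans for each content, the *load* $\Lambda_\rho$ of a pool $\rho$ is its expected total number of items.

**Lemma 10.** *In time $2^{O(p)}$ times a polynomial, a fractional solution can be converted into distributions over pooled versions of its plans, with the same total value. Each pool $\rho$ has a rank $z_\rho\in[p]$, and the following hold.*

*(i) At most $2\binom pz$ pools have rank $z$.*

*(ii) The ranks of the pools used by one pooled plan sum to at most $p$.*

*(iii) Let $b\ge0$ be an integer. For each content, select some items of one of its pooled plans, so that each pool $\rho$ has at most $\Lambda_\rho+b$ selected items. Then one can compute a $2b$-allocation whose value is at least the total value of the selected items.*

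*Proof.* Let $x_{R,c}$ be the expected total number of shares equal to $R$ with host $c$. View these numbers as weights on a bipartite graph between the occurring shares and the caches. Shift weight alternately around cycles until the support is a forest. This preserves the total weight at every vertex. Root each tree at a cache.

Create a pool for each vertex of the forest that has a child. The pool of a share $R$ has rank $|R|$. The rank of the pool of a cache is the smallest size of one of its children. Every share has only one parent, so (i) holds.

Treat the shares of each plan independently. A share $R$ with parent $c$ goes to the pool of $c$ with probability $x_{R,c}/\sum_{c'}x_{R,c'}$, and to the pool of $R$ otherwise. This splits a plan into at most $2^p$ pooled plans. Every share sent to a pool $\rho$ has size at least $z_\rho$, and the shares of a plan are disjoint. This gives (ii).

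The load of a pool is at most the total weight of the edges from its vertex to its children. To prove (iii), store the contents of the selected items in the pool of a cache $c$ in $c$ itself. Distribute those in the pool of a share $R$ among the children $c$ of $R$, giving each at most $\lceil x_{R,c}\rceil+b$. Every selected share goes to a cache that can host it, so (P) gives the value bound.

A cache $c$ receives contents only from its own pool and from that of its parent. It therefore receives fewer than $\sum_Rx_{R,c}+2b+1\le\kappa(c)+2b+1$ contents. ∎

We round by repeated halving, as in Lovász, Spencer and Vesztergombi [12]. The device of appending unit vectors in the Gram–Schmidt walk is taken from Harshaw et al. [10]. For real $z\ge0$, let $M(z)=\sum_{1\le i<z}\binom pi$.

**Lemma 11.** *There are absolute constants $a\ge1$ and $0<\beta\le1$ with the following property. Let $d\ge2$, and let a fractional solution of value $V$ be given whose plans have value at most $\theta<\infty$. In time $2^{O(p)}$ times a polynomial one can compute a random $d$-allocation $A$ such that:*

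*(i) for each $z\ge0$, with probability at least $2/3$,*
$$\operatorname{val}(A)\ge\Big(1-\frac ad\,e^{-\beta d^2z/p}\Big)V-a\sqrt p\;\theta\,M(z);$$

*(ii) if $d\ge a\sqrt{p\log(2p)}$, then $\operatorname{val}(A)\ge V$ with probability at least $2/3$.*

*Proof.* Apply Lemma 10, and put $b=\lfloor d/2\rfloor$ and $b_j=j^2b/12$. Let $2^L$ be the least power of two that is at least twice the total number of pooled plans. For each content, round all probabilities down to multiples of $2^{-L}$ and give the remainder to its most valuable pooled plan. The value does not decrease, and each load grows by at most $1/2$. Represent each distribution by a list of $2^L$ pooled plans.

*One round.* We perform rounds $j=L,\dots,1$. At the start of round $j$, every list has length $2^j$. Let $n_\rho$ be the number of items in pool $\rho$ over all lists, and let $W_{j,\rho}$ be $2^{-j}$ times their total value. Put $W_j=\sum_\rho W_{j,\rho}$. Pools with $n_\rho=0$ are ignored.

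Pair up the entries within each list. For pair $i$, let $y_{i,\rho}\in\{0,\pm1\}$ be the number of items of its first entry in $\rho$ minus that of its second entry. Choose rationals $\omega_\rho$ between $\frac12\sqrt{z_\rho/p}$ and $\sqrt{z_\rho/p}$. Let $\mathbf e_i$ be the $i$th unit vector, and define
$$v_i=\tfrac12\big(\mathbf e_i,\;(\omega_\rho y_{i,\rho})_\rho\big).$$
Lemma 10(ii) gives $\|v_i\|_2^2\le3/4$. Obtain signs $\sigma_i$ from Theorem 5, and put $\Delta_\rho=|\sum_i\sigma_iy_{i,\rho}|$. Apply the tail bound to the coordinate $\rho$, and also to the direction $((y_{i,\rho})_i,0)$. For an absolute constant $\beta_0>0$, conditionally on the earlier rounds,
$$\Pr[\Delta_\rho\ge x]\le2e^{-\beta_0x^2z_\rho/p}\qquad\text{and}\qquad\Pr[\Delta_\rho\ge x]\le2e^{-\beta_0x^2/n_\rho}.\tag{4}$$

The signs select one entry from each pair. Keep either all selected entries or all unselected entries, whichever have the larger total value. Pool $\rho$ now has $(n_\rho\pm\Delta_\rho)/2$ items. If this exceeds $(n_\rho+b_j)/2$, *trim* the pool by deleting its least valuable items until the bound holds.

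*Feasibility.* Round $j$ increases a load by at most $2^{-j}b_j$. Since $\sum_jj^22^{-j}=6$, the total increase is at most $1/2+b/2\le b$. After the last round each list has one entry. Lemma 10(iii) gives a $d$-allocation of value at least $W_0$, the total value of the remaining items.

*Loss in one pool.* Trimming requires the event $E_{j,\rho}$ that $\Delta_\rho>b_j$. Since $b_j\ge j^2d/36$, the first bound in (4) gives, for a suitable $\beta\le1$,
$$\Pr[E_{j,\rho}]\le2e^{-2\beta jd^2z_\rho/p}.\tag{5}$$
Trimming deletes at most $\Delta_\rho$ items, and they are the cheapest among at least $n_\rho/2$. Before trimming, the pool has value at most $2W_{j,\rho}$ in the new normalization $2^{-(j-1)}$. Its loss is therefore at most
$$\frac{4\Delta_\rho}{n_\rho}\,W_{j,\rho}\,\mathbf 1_{E_{j,\rho}}\le\frac{4\Delta_\rho^2}{n_\rho b_j}\,W_{j,\rho}\,\mathbf 1_{E_{j,\rho}}.$$
The second bound in (4) gives $\mathbb E\Delta_\rho^4=O(n_\rho^2)$. By Cauchy–Schwarz and (5), the conditional expected loss is
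$$O\big(j^{-2}d^{-1}e^{-\beta d^2z_\rho/p}\big)\,W_{j,\rho}.\tag{6}$$
The loss is also at most $2^{1-j}\theta\Delta_\rho$. By the first bound in (4), its expectation is thus also
$$O(2^{-j}\theta\sqrt p).\tag{7}$$

*Total loss.* Let $\phi_jW_j$ be the loss of round $j$ in pools of rank at least $z$, with $\phi_j=0$ if $W_j=0$. Let $\psi_j$ be the loss in the other pools, of which there are at most $2M(z)$. Then $W_{j-1}\ge(1-\phi_j)W_j-\psi_j$ and $W_L\ge V$. Hence
$$W_0\ge\Big(1-\sum_j\phi_j\Big)V-\sum_j\psi_j.$$
This follows by induction when $\sum_j\phi_j\le1$, and is trivial otherwise. By (6) and (7),
$$\mathbb E\sum_j\phi_j=O\big(d^{-1}e^{-\beta d^2z/p}\big),\qquad\mathbb E\sum_j\psi_j=O\big(\sqrt p\;\theta M(z)\big).$$
Two applications of Markov's inequality prove (i).

For (ii), take $a$ large enough that the hypothesis implies $e^{-2\beta d^2/p}\le1/(32p)$. By (5) and Lemma 10(i), the probability that any pool is ever trimmed is at most
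$$\sum_{z\ge1}2p^z\sum_{j\ge1}2(32p)^{-jz}\le8\sum_{z\ge1}32^{-z}<\frac13.$$
Without trimming, $W_0\ge V$. ∎

*Proof of Theorem 2.* Lemma 9 with $\theta=\infty$ gives a fractional solution of value at least $\mathrm{OPT}$. Apply Lemma 11 with $\theta$ equal to its largest plan value. Part (i) with $z=0$ gives (a), and part (ii) gives (b).

For (c), first merge caches outside $X$ that have equal neighborhoods, adding their capacities as in [9, 14]. This preserves $\mathrm{OPT}$ and leaves at most $p+2^p$ caches. Every $d$-allocation of the merged instance splits into a $d$-allocation of the original with the same value.

Choose a power of two $\varepsilon'\in[\varepsilon/8,\varepsilon/4]$, and put
$$z=\frac p{\beta d^2}\ln\Big(e+\frac a{\varepsilon'd}\Big),\qquad k=\Big\lceil\frac{2ap\,(M(z)+1)}{\varepsilon'}\Big\rceil.$$
Then $(a/d)e^{-\beta d^2z/p}\le\varepsilon'$ and $z\ge p/d^2$. If $z\le p$, then $M(z)\le(ep/z)^z\le(ed^2)^z$. If $z>p$, the same final bound follows from $M(z)\le2^p$. So $M(z)\le2^{\gamma p}$ with $\gamma$ as in the theorem.

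Clear denominators and assume $\mathrm{OPT}>0$. By trying $\theta=2^i/k$ for polynomially many $i$, we may assume $\mathrm{OPT}/k\le\theta\le2\mathrm{OPT}/k$. Fix an optimal allocation whose patterns have at most $p$ caches, which exists by the proof of Lemma 9. Call a content *heavy* if it contributes more than $\theta$, and *light* otherwise. There are at most $k$ heavy contents. We try all $2^{O(p^2k)}$ possibilities for the multiset of their patterns, discarding those that exceed the capacities.

We avoid guessing the heavy contents themselves by random separation [5]. One trial has three steps.

1. Reserve each content independently with probability $\varepsilon'$.
2. Assign reserved contents to the guessed patterns by a maximum-weight bipartite matching.
3. Apply Lemmas 9 and 11 with threshold $\theta$ to the unreserved contents, using the capacities left by the guessed patterns.

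Every trial produces a $d$-allocation. Consider the correct guess, and let $V_1$ and $V_2$ be the total contributions of the heavy and light contents. With probability at least $(\varepsilon')^k$, all heavy contents are reserved, and then Step 2 gains at least $V_1$. Independently, with probability at least $1/2$, the reserved light contents contribute at most $2\varepsilon'\mathrm{OPT}$. In that case Lemma 11(i) shows that, with probability at least $2/3$, Step 3 gains at least
$$(1-\varepsilon')(V_2-2\varepsilon'\mathrm{OPT})-\varepsilon'\mathrm{OPT}.$$
The total is then at least $(1-4\varepsilon')\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$.

Run $O((\varepsilon')^{-k})$ trials per guess and return the best allocation. The running time is $2^{O(k(p^2+\log(1/\varepsilon')))}|I|^{O(1)}$, as required. ∎

## 5. Consequences for the user and vertex-cover parameterizations

*Proof of Corollary 3.* For (i), recall that $\operatorname{vc}(G)\le U\le U+K$. Theorem 2(c) with $\varepsilon=\varepsilon_0/d$ has $\gamma=O(\log d/d^2)$. For fixed $d$, its polynomial factor $(2p/\varepsilon)^{O(1)}$ is absorbed by doubling $\gamma$. This gives the upper bound.

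For the lower bound, let $\delta$ be as in $(\ast)$, and suppose there is an algorithm with exponent $\gamma\le\delta g(d)/(2a_0)$. On the instances of Theorem 1 we have $2^{\gamma k}=O(|\varphi|^{\delta/2})$, since $d$ is fixed. Run the algorithm, and accept if it returns a $d$-allocation that serves at least a $1-\varepsilon_0/d$ fraction of the requests. This decides satisfiability in randomized time $2^{O(|\varphi|^{\delta/2})}$, contradicting $(\ast)$.

For (ii), apply Theorem 1 to a sufficiently large formula with $d=\lceil|\varphi|^{\delta/8}\rceil$. The construction takes time $2^{O(|\varphi|^{\delta/2})}$. It has at most $a_3d^2\log\log d$ users, for a constant $a_3\ge1$ depending only on $\delta$. Add isolated users without demand until $U=\lceil a_3d^2\log\log d\rceil$. Then $U/\log\log U\le2a_3d^2$. With $a'=1/\sqrt{2a_3}$, an algorithm as in (ii) uses at most $d$ spare slots on this instance. It would again decide satisfiability in time $2^{O(|\varphi|^{\delta/2})}$. ∎

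The construction also gives an unconditional limit on rounding the program of [14]. Apply it to the triples $000,011,101,110$ on three classes $\{0,1\}$. No two of these triples are disjoint, so no $d$-allocation serves all requests. Every element lies in two triples, so every capacity equals $t$. Giving each content the patterns $P_s^+$ and $P_s^-$ with weight $1/2$ is therefore feasible in the linear relaxation, and it serves all requests. Here $C+U=O(d^2)$. Thus reaching the value of the relaxation can require $\Omega(\sqrt{C+U})$ spare slots.

## 6. Conclusion

Under $(\ast)$, no fixed number of spare slots removes the doubly exponential dependence of HomNC on the number of users or on the vertex-cover number, as long as the loss is at most $\varepsilon_0/d$. At loss $\varepsilon_0/d$, the spare slots scale the upper exponent by $\log d/d^2$, up to a factor $O(\log\log d)$.

That remaining factor enters through Lemma 6, and a set system with the same properties on $O(h+h\log N/\log h)$ points, if efficiently constructible, would remove it. Our matching upper bound also needs a positive loss. For fixed $d$ and $\varepsilon=0$ the lower bound still applies, but we do not know whether the best exponent tends to zero as $d$ grows.

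## References

[1] N. Bansal, D. Dadush, S. Garg, S. Lovett, The Gram–Schmidt walk: a cure for the Banaszczyk blues, Theory of Computing 15 (2019).

[2] N. Bansal, H. Jiang, Decoupling via affine spectral-independence: Beck–Fiala and Komlós bounds beyond Banaszczyk, arXiv:2508.03961.

[3] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Applied Mathematics 3 (1981).

[4] B. Bollobás, The isoperimetric number of random regular graphs, European Journal of Combinatorics 9 (1988).

[5] L. Cai, S. M. Chan, S. O. Chan, Random separation: a new method for solving fixed-cardinality optimization problems, IWPEC 2006.

[6] M. Charikar, A. Newman, A. Nikolov, Tight hardness results for minimizing discrepancy, SODA 2011.

[7] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky, Monotonicity testing over general poset domains, STOC 2002.

[8] F. Foucaud, E. Galby, L. Khazaliya, S. Li, F. Mc Inerney, R. Sharma, P. Tale, Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover, ICALP 2024, arXiv:2307.08149.

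[9] R. Ganian, F. Mc Inerney, D. Tsigkari, Parameterized complexity of caching in networks, AAAI 2025, arXiv:2412.16585.

[10] C. Harshaw, F. Sävje, D. A. Spielman, P. Zhang, Balancing covariates in randomized experiments with the Gram–Schmidt walk design, Journal of the American Statistical Association 119 (2024).

[11] J. K. Lenstra, D. B. Shmoys, É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, Mathematical Programming 46 (1990).

[12] L. Lovász, J. Spencer, K. Vesztergombi, Discrepancy of set-systems and matrices, European Journal of Combinatorics 7 (1986).

[13] E. Petrank, The hardness of approximation: gap location, Computational Complexity 4 (1994).

[14] J. Pintér, R. Stangl, Homogeneous network caching is fixed-parameter tractable parameterized by the number of caches, arXiv:2604.17546.

[15] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, G. Caire, FemtoCaching: wireless content delivery through distributed caching helpers, IEEE Transactions on Information Theory 59 (2013).
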